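\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}

\title{Minimal Signaling for Locally Designed Linear Time-Invariant\\ Nash Equilibrium Seeking in Equality-Constrained Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many signals, beyond their decisions, agents must originate in order to reach the Nash equilibrium (NE) of an equality-constrained quadratic game by linear time-invariant (LTI) control. Each agent is a linear plant with a local output regulator and at least one free decision direction. It chooses its gains without knowing the other agents' costs, and independently of linear cost terms and private constraint levels. Signals are relayed by consensus over a connected undirected graph. Let agent $i$ have $p_i$ decision variables, $g_i$ constraints of which only the direction is public, and $\ell_i$ constraints whose direction and level are both public. We prove that $\max\{0,p_i-g_i-2\ell_i\}$ auxiliary signals per agent suffice for every compact family of games with a unique NE, with no monotonicity or weak coupling. When the numbers $p_i-g_i-2\ell_i$ are nonnegative, their sum is also necessary, even for controllers of arbitrary order that depend discontinuously on the local cost. Thus a private constraint saves no signal, a public direction saves one, and a fully public constraint saves two. The lower bound follows from a sharp theorem on sign patterns of determinants, proved by polynomial partitioning and the Radon transform.
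\end{abstract}

\section{Introduction}

Nash equilibrium (NE) seeking asks a network of self-interested dynamic agents to settle, by feedback, at decisions from which none of them wishes to deviate. Two kinds of information are usually missing. At run time, an agent sees only its neighbors and must estimate the remaining decisions. At design time, it knows its own cost but not those of the others.

The first difficulty is commonly handled by consensus-based estimation, under monotonicity or related conditions on the game \citep{ye,gadjov}. For linear agents with disturbances, NE seeking can be posed as an output regulation problem \citep{guo}. Recently, \citet{wang} combined these ideas for quadratic games with equality constraints. In their scheme the network relays decisions only, and each agent computes a linear time-invariant (LTI) controller from its own cost and noisy data. Their standing assumption on the game is that its Karush--Kuhn--Tucker (KKT) system has a unique solution, but their convergence theorem also needs a small-gain semidefinite program (SDP) to be feasible. It is natural to ask what the scheme would need in order to work under uniqueness alone.

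The obstacle is the second difficulty. Ignorance of the other costs can prevent convergence \citep{hart}, and stable adjustment can require more messages than the verification of an equilibrium does \citep{mount,jordan}. At the other extreme, distributed equation solvers \citep{mou,anderson} and the least-squares method of \citet{tatarenko} need no monotonicity. In these methods, each agent injects into the network a cost-dependent vector as long as the entire decision profile. Three questions remain: (i) whether a number of signals per agent that is independent of the network size can suffice; (ii) what the least number is; and (iii) whether equality constraints, which remove degrees of freedom, reduce it.

This paper answers these questions for locally designed LTI controllers, as specified in Definition~\ref{def:design}. Let agent $i$ have $p_i$ decision variables and at least one free direction. Suppose that $g_i$ of its constraints have a public direction and a private level, that $\ell_i$ are fully public, and that the rest are private. Set
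\begin{equation}\label{eq:kstar}
k_i^*=p_i-g_i-2\ell_i .
\end{equation}
The contributions are the following.
\begin{itemize}
\item If each plant has a local output regulator and the graph is undirected and connected, then $\max\{0,k_i^*\}$ auxiliary signals per agent suffice for every compact family of games with a unique NE (Theorem~\ref{thm:upper}).
\item For any two agents $i\ne j$, there is a finite family of such games on which every successful design makes these two agents originate at least $k_i^*+k_j^*$ auxiliary signals (Theorem~\ref{thm:lower}). Hence the least total is exactly $\sum_ik_i^*$ when all $k_i^*\ge0$ (Corollary~\ref{cor:exact}).
\item A determinant whose rows are split between two parties cannot reproduce all finite point--halfspace sign patterns in $\R^n$ unless its size is at least $n+1$, however the parties choose their rows (Theorem~\ref{thm:sign}). This bound is sharp.
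\end{itemize}

These results relate to the closest literature as follows.
\begin{itemize}
\item \textbf{Compared with \citet{wang},} we keep the linear plants, the costs, the relay protocol and the uniqueness assumption, and remove the small-gain condition. The lower bound shows that a better local synthesis alone cannot do this when $k_i^*+k_j^*>0$ for some pair.
\item \textbf{Compared with \citet{mou}, \citet{anderson} and the first-order method of \citet{tatarenko},} the number of signals originated by agent $i$ falls from the order of $\sum_jp_j$ to at most $2p_i$, its decision included. We do not claim shorter messages on each link.
\item \textbf{Compared with \citet{hart} and \citet{toonsi},} who prove impossibility results for uncoupled learning in finite games, we allow communication and find the exact amount needed in our setting. The question is in the spirit of \citet{mount}, \citet{williams} and \citet{jordan}. Our lower bound needs no regularity of the map from costs to controllers.
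\item \textbf{Compared with \citet{mignon},} who bound the size of a determinantal identity by the rank of a Hessian, we are given only finitely many signs, so nothing can be differentiated. For Theorem~\ref{thm:sign}, the usual parameter count for sign patterns \citep{alon} gives only the order $\sqrt n$.
\end{itemize}

\subsection{Notation}
The symbols $\col$ and $\blkdiag$ denote vertical stacking and block diagonal concatenation. For a matrix $Y$, $\|Y\|$ is its spectral norm and $Y^\dagger$ its pseudoinverse. An empty determinant equals one. The imaginary unit is $\jj$, and $|S|$ is the Lebesgue measure of a set $S$. A variable without an agent index is the stack over all agents.

\section{Problem Formulation}

Consider $N\ge2$ agents with dynamics
\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i\in\R^{p_i},\qquad \dot w_i=E_iw_i .
\end{equation}
They communicate over a graph with adjacency matrix $[a_{ij}]$.

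\begin{assumption}\label{ass:graph}
The graph is undirected and connected, with $a_{ij}\in\{0,1\}$.
\end{assumption}

Agent $i$ minimizes a quadratic cost $J_i$ with partial gradient
\[
\nabla_{y_i}J_i(y)=\sum_{j=1}^N\bar Q_{ij}y_j+F_i,\qquad \bar Q_{ii}=\bar Q_{ii}^\top\succ0 .
\]
Its decision is partitioned as $y_i=\col(y_i^a,y_i^b,y_i^c)\in\R^{\nu_i}\times\R^{g_i}\times\R^{\ell_i}$ and is subject to
\begin{equation}\label{eq:cons}
R_iy_i^a=h_i^a,\qquad y_i^b=h_i^b,\qquad y_i^c=h_i^c ,
\end{equation}
where $R_i\in\R^{f_i\times\nu_i}$ has full row rank and $0\le f_i<\nu_i$. The vectors $h_i^c$ are fixed and public. The \emph{type} $\theta_i=(\bar Q_{i1},\dots,\bar Q_{iN},R_i)$ and the \emph{offset} $c_i=(F_i,h_i^a,h_i^b)$ are known only to agent $i$. Note that $k_i^*=\nu_i-\ell_i$.

\begin{remark}
The three groups in \eqref{eq:cons} are the private constraints, those with a public direction, and the fully public ones. Independent constraints of these kinds can always be put in this form. One takes the public directions as coordinates and eliminates them from the private rows. Any group may be empty.
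\end{remark}

Let $\mathcal P_i=I-R_i^\dagger R_i$ be the orthogonal projector onto $\ker R_i$, and define
\begin{equation}\label{eq:res}
e_i(y)=\mathcal P_i\nabla_{y_i^a}J_i(y)+R_i^\dagger(R_iy_i^a-h_i^a).
\end{equation}
The two terms are orthogonal. By the KKT conditions, $y$ is therefore an NE if and only if
\begin{equation}\label{eq:NE}
e(y)=0,\qquad y^b=h^b,\qquad y^c=h^c .
\end{equation}
Let $\bar Q_{ij}^a$ be the leading $\nu_i\times\nu_j$ block of $\bar Q_{ij}$. The matrix $G(\theta)=\partial e/\partial y^a$ has blocks
\begin{equation}\label{eq:G}
G_{ii}=\mathcal P_i\bar Q_{ii}^a+I-\mathcal P_i,\qquad G_{ij}=\mathcal P_i\bar Q_{ij}^a\quad(j\ne i),
\end{equation}
so its $i$th block row $G_i$ depends only on $\theta_i$. The profile $\theta$ is \emph{regular} if $\det G(\theta)\ne0$. This says exactly that the game has a unique NE $y^*$, which is the assumption of \citet{wang}.

Besides its decision, agent $i$ may originate an auxiliary signal $\mu_i\in\R^{k_i}$. We call $k=(k_1,\dots,k_N)$ the \emph{budget}. The vectors $z_i=\col(y_i,\mu_i)$ are relayed by the protocol
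\begin{equation}\label{eq:prot}
\dot{\hat z}^i_j=\delta\sum_{l=1}^Na_{il}(\hat z^l_j-\hat z^i_j)\quad(j\ne i),\qquad \hat z^i_i=z_i,
\end{equation}
where $\delta>0$ is fixed and $\hat z^i=\col(\hat z^i_1,\dots,\hat z^i_N)$. The estimates of $z_j$ are governed by the graph Laplacian with row and column $j$ deleted, which is positive definite. Hence \eqref{eq:prot} has a Hurwitz state matrix $A_0$, and its equilibrium for constant $z$ is $\hat z^i=z$.

\begin{definition}\label{def:design}
A \emph{local design} assigns to each agent a finite-dimensional controller
\begin{equation}\label{eq:ctrl}
\col(\dot\psi_i,u_i)=\mathcal K_i\col(x_i,\psi_i,\hat z^i)+o_i,\qquad \mu_i=\mathcal H_i\col(x_i,\psi_i).
\end{equation}
The dimension of $\psi_i$ and the real matrices $\mathcal K_i,\mathcal H_i$ are arbitrary functions of $\theta_i$. The constant vector $o_i$ is an arbitrary function of $(\theta_i,c_i)$.

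The design \emph{solves} a set $\Theta$ of regular profiles if, for every $\theta\in\Theta$, (i) the joint state matrix of the plants, controllers and protocol is Hurwitz; and (ii) $y(t)\to y^*$ for all offsets and all initial conditions, including $w(0)$.
\end{definition}

The functions in this definition may be chosen with knowledge of $\Theta$, the plants and the graph. As usual in output regulation, offsets are exogenous inputs and do not affect the gains.

\begin{problem}\label{prob}
Call a budget \emph{sufficient} if every compact set of regular profiles is solved by some local design with that budget. Find the least value of $\sum_ik_i$ over sufficient budgets.
\end{problem}

\begin{remark}
The linear controller of \citet{wang}, with its gains held fixed as the offsets vary, is a local design with $k=0$. Their SDP cannot serve as a benchmark, because as stated it is infeasible under their assumptions when $N\ge3$. In their notation, it requires $P_i\succeq\tau_iI$ and $\tau_i>2\alpha_i\gamma_i$, and it implies
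$A_{\mathrm{cl},i}P_i+P_iA_{\mathrm{cl},i}^\top\preceq-P_i^2/\alpha_i\preceq-(\tau_i/\alpha_i)P_i$.
The estimator block gives $A_{\mathrm{cl},i}$ the eigenvalue $-\delta d_i$, where $d_i=\sum_ja_{ij}$. Hence $\tau_i\le2\alpha_i\delta d_i$. For $N\ge3$, each neighbor relays an estimate of a third agent, so $\|A_{\mathrm{cl},ij}\|\ge\delta a_{ij}$. Thus $\gamma_i=\sum_j\|A_{\mathrm{cl},ij}\|\ge\delta d_i$, a contradiction.
\end{remark}

\section{The Control Framework}

The design has three components: (i) an internal model that makes $y_i$ follow a reference $r_i$; (ii) a complex filter that solves nonsingular linear systems row by row; and (iii) an NE model that generates $r_i$ and $\mu_i$.

\subsection{The Internal Model}

Let $(\Sigma_i,\hat\Sigma_i)$ be a $p_i$-copy internal model of $\blkdiag(E_i,0)$. That is, it consists of $p_i$ copies of a controllable single-input pair whose characteristic polynomial is the minimal polynomial of that matrix. Agent $i$ applies
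\begin{equation}\label{eq:reg}
\dot\eta_i=\Sigma_i\eta_i+\hat\Sigma_i(y_i-r_i),\qquad u_i=K_i\chi_i,\qquad \chi_i=\col(x_i,\eta_i).
\end{equation}
Write $\hat A_i=\left[\begin{smallmatrix}A_i&0\\ \hat\Sigma_iC_i&\Sigma_i\end{smallmatrix}\right]$, $\hat B_i=\col(B_i,0)$, $\hat D_i=\col(D_i,0)$ and $\hat C_i=[C_i\ \ 0]$.

\begin{assumption}\label{ass:reg}
Agent $i$ knows $E_i$, whose spectrum lies in the closed right half-plane, and has a gain $K_i$ for which $\hat A_i+\hat B_iK_i$ is Hurwitz.
\end{assumption}

Under this assumption, the internal model principle \citep[Lemma~1.27]{huang} gives two facts. First, there is a matrix $X_i$ with
\begin{equation}\label{eq:X}
X_iE_i=(\hat A_i+\hat B_iK_i)X_i+\hat D_i,\qquad \hat C_iX_i=0 .
\end{equation}
Second, the steady-state gain from $r_i$ to $y_i$ is the identity.

\begin{remark}
Assumption~\ref{ass:reg} involves neither the game nor the graph, and the data parametrization used by \citet{wang} can certify it. Suppose that an experiment with $r_i=0$ gives $\Xi^+=\hat A_i\Xi^-+\hat B_iU^-+\hat D_iW^-+\Pi$. Here $\Pi\Pi^\top\preceq\Delta\Delta^\top$, and the rows of $W^-$ lie in the row space of a known matrix $\mathcal M$. If $S$ and $\lambda>0$ satisfy
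\[
\mathcal MS=0,\qquad P=\Xi^-S\succ0,\qquad \Xi^+S+(\Xi^+S)^\top+\lambda\Delta\Delta^\top+\lambda^{-1}S^\top S\prec0,
\]
then $K_i=U^-SP^{-1}$ qualifies. Indeed, $(\hat A_i+\hat B_iK_i)P=(\Xi^+-\Pi)S$ has a negative definite symmetric part by Young's inequality.
\end{remark}

\subsection{The Complex Filter}

A low-gain real integrator needs the eigenvalues of the loop gain to lie in a known half-plane. The filter below only needs them to avoid a thin sector. It combines a complex gain with a truncated binomial series for a fractional power. Complex coefficients were used in game dynamics by \citet{lorraine}.

\begin{lemma}\label{lem:filter}
Let $\mathcal F$ be a finite set of nonsingular matrices. There exist an integer $q$, numbers $\alpha_1,\dots,\alpha_q>0$ and $\gamma\in\mathbb C\setminus\{0\}$ such that, for every $H\in\mathcal F$, the complex system
\begin{equation}\label{eq:filter}
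\dot\zeta=-\sum_{l=1}^q\alpha_l(\zeta-\zeta^{(l)})-\gamma(H\zeta-\varphi),\qquad
\dot\zeta^{(l)}=\zeta^{(l-1)}-\zeta^{(l)}\quad(1\le l\le q),
\end{equation}
with $\zeta^{(0)}=\zeta$, has a Hurwitz state matrix. Its equilibrium for constant $\varphi$ is $\zeta^{(l)}=\zeta=H^{-1}\varphi$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the finite set of all eigenvalues of members of $\mathcal F$. Since $0\notin\Lambda$, we can choose an angle $\vartheta$ and $\alpha\in(0,1/2)$ with $|\arg(-e^{\jj\vartheta}\lambda)|>\alpha\pi$ for all $\lambda\in\Lambda$. On $\operatorname{Re}s\ge0$, define
\[
\Psi(s)=\Big(\frac{s}{1+s}\Big)^\alpha,\qquad \Phi(s)=s+\Psi(s),
\]
using the principal branch. For $s\neq0$ we have $|\arg\Psi(s)|\le\alpha\pi/2$, and so $\operatorname{Re}\Phi(s)>0$. Also $|\Phi(s)|\to\infty$ as $|s|\to\infty$. Thus $\Phi$ has closed range, and $|\Phi|$ is bounded away from zero outside any neighborhood of $0$. Since $\Phi/\Psi\to1$ as $s\to0$, we have $|\arg\Phi(s)|<\alpha\pi$ for small $s\ne0$.

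Take $\gamma=|\gamma|e^{\jj\vartheta}$ with $|\gamma|>0$ small. Then the finite set $-\gamma\Lambda$ misses the range of $\Phi$, and so lies at a positive distance from it. With $\alpha_l=(-1)^{l+1}\binom{\alpha}{l}>0$, the series $(1-v)^\alpha=\sum_{l\ge1}\alpha_l(1-v^l)$ converges uniformly on $|v|\le1$. Hence, for large $q$, the function
\[
\Phi_q(s)=s+\sum_{l=1}^q\alpha_l\big(1-(1+s)^{-l}\big)
\]
takes no value in $-\gamma\Lambda$ on $\operatorname{Re}s\ge0$.

An eigenvector of \eqref{eq:filter} with eigenvalue $s$ in this half-plane would satisfy $\zeta^{(l)}=(1+s)^{-l}\zeta$, $\zeta\ne0$ and $\Phi_q(s)\zeta=-\gamma H\zeta$. This is impossible. The equilibrium is checked by substitution.
\end{proof}

\subsection{The NE Model}

Let $\Theta$ be a compact set of regular profiles, and let $\varsigma>0$ be the least singular value of $G(\theta)$ over $\Theta$. Each agent rounds the entries of $G_i$ to a common lattice and obtains $H_i$. The lattice is fine enough that $H=\col(H_1,\dots,H_N)$ satisfies $\|H-G\|\le\varsigma/3$. Then
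\begin{equation}\label{eq:round}
\|H^{-1}\|\le\frac{3}{2\varsigma},\qquad \|GH^{-1}-I\|\le\frac12 .
\end{equation}
Let $\mathcal F$ be the finite set of lattice matrices within $\varsigma/3$ of $G(\Theta)$, and take $q,\alpha_l,\gamma$ from Lemma~\ref{lem:filter}. These constants depend on $\Theta$ but not on the actual profile.

Suppose $k_i\ge k_i^*$, so that $\Gamma_i=\col(I_{\nu_i},0)\in\R^{(\ell_i+k_i)\times\nu_i}$ is defined. Agent $i$ keeps states $\zeta_i=\zeta_i^{(0)},\dots,\zeta_i^{(q)}\in\mathbb C^{\nu_i}$ and $\varphi_i\in\R^{\nu_i}$, and sets
\begin{equation}\label{eq:out}
r_i^a=\operatorname{Re}\zeta_i,\qquad r_i^b=h_i^b,\qquad \col(r_i^c-h_i^c,\mu_i)=\Gamma_i\operatorname{Im}\zeta_i .
\end{equation}
The imaginary part thus travels partly in $\mu_i$ and partly as a transient violation of the fully public constraints. Since $h_j^c$ is public, agent $i$ can form the estimate
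\[
\hat\zeta^i_j=(\hat y^i_j)^a+\jj\,\Gamma_j^\top\col\big((\hat y^i_j)^c-h_j^c,\ \hat\mu^i_j\big)
\]
from $\hat z^i$. The NE model is
\begin{subequations}\label{eq:model}
\begin{align}
\dot\zeta_i&=-\varepsilon\sum_{l=1}^q\alpha_l(\zeta_i-\zeta_i^{(l)})-\varepsilon\gamma(H_i\hat\zeta^i-\varphi_i),\\
\dot\zeta_i^{(l)}&=\varepsilon(\zeta_i^{(l-1)}-\zeta_i^{(l)}),\qquad 1\le l\le q,\\
\dot\varphi_i&=-\varepsilon\varepsilon'e_i(\hat y^i).
\end{align}
\end{subequations}
Written in real and imaginary parts, \eqref{eq:reg}, \eqref{eq:out} and \eqref{eq:model} form a local design with budget $k$.

\section{Sufficiency of the Signal Budget}

The analysis is a low-gain argument in the tradition of \citet{davison}. We use a uniform version of the standard two-time-scale lemma \citep{kokotovic}.

\begin{lemma}\label{lem:sp}
Let $(A_{11},A_{12},A_{21},A_{22})$ range over a compact set on which $A_{11}$ and $A_s=A_{22}-A_{21}A_{11}^{-1}A_{12}$ are Hurwitz. Then there is $\varepsilon^*>0$ such that $\left[\begin{smallmatrix}A_{11}&A_{12}\\ \varepsilon A_{21}&\varepsilon A_{22}\end{smallmatrix}\right]$ is Hurwitz on the whole set for all $\varepsilon\in(0,\varepsilon^*)$.
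\end{lemma}

\begin{proof}
Replace the state $(v_1,v_2)$ by $(v,v_2)$, where $v=v_1+A_{11}^{-1}A_{12}v_2$. The diagonal blocks become $A_{11}+O(\varepsilon)$ and $\varepsilon A_s$, and the other blocks become $O(\varepsilon)$. Add the quadratic Lyapunov functions of $A_{11}$ and $A_s$ with right-hand side $-I$. The derivative of the sum is at most
$-(1-C\varepsilon)\|v\|^2+C\varepsilon\|v\|\|v_2\|-\varepsilon\|v_2\|^2$,
where $C$ is uniform by compactness. This is negative definite for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:graph} and \ref{ass:reg} hold, and let $k_i\ge\max\{0,k_i^*\}$ for all $i$. For every compact set $\Theta$ of regular profiles there exist $\varepsilon',\varepsilon^*>0$ such that the design \eqref{eq:reg}, \eqref{eq:out}, \eqref{eq:model} solves $\Theta$ for all $\varepsilon\in(0,\varepsilon^*)$. In particular, the budget is sufficient.
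\end{theorem}

\begin{proof}
By \eqref{eq:X}, replacing $\chi_i$ with $\chi_i-X_iw_i$ removes the disturbances and changes neither the outputs nor the state matrix. The closed loop is then an autonomous affine system. Its state matrix is continuous on the compact set
$\{(\theta,H)\in\Theta\times\mathcal F:\|H-G(\theta)\|\le\varsigma/3\}$.

The regulated plants and the protocol form a cascade of two Hurwitz systems. For frozen states of \eqref{eq:model}, its equilibrium has $y=r$ and $\hat z^i=z$, and therefore $\hat\zeta^i=\zeta$. Substituting these values into \eqref{eq:model} and dividing by $\varepsilon$ gives the reduced system, which consists of \eqref{eq:filter} and $\dot\varphi=-\varepsilon'e(r)$.

We first show that the reduced system is stable. By Lemma~\ref{lem:filter}, its filter part is Hurwitz, also when viewed as a real system. The equilibrium $\zeta=H^{-1}\varphi$ of the filter is real, so there $r^a=H^{-1}\varphi$, $r^b=h^b$ and $r^c=h^c$. The remaining equation for $\varphi$ has state matrix $-\varepsilon'GH^{-1}$, which is Hurwitz by \eqref{eq:round}. Lemma~\ref{lem:sp} therefore gives one $\varepsilon'$ for which all the reduced systems are Hurwitz. Fix this $\varepsilon'$. A second application of Lemma~\ref{lem:sp} gives $\varepsilon^*$ such that the full state matrix is Hurwitz for $\varepsilon<\varepsilon^*$.

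Finally, set $\zeta^{(l)}=\zeta=(y^*)^a$ and $\varphi=H(y^*)^a$, with the plants and protocol at the corresponding steady state. Then $y=r=y^*$ and $e(y^*)=0$, so this is an equilibrium of the closed loop. Hence $y(t)\to y^*$ exponentially.
\end{proof}

\section{Necessity of the Signal Budget}

The lower bound has three steps. We show that a successful design reproduces the sign of $\det G$ by a determinant with $k_i+\ell_i$ rows for agent $i$. We then bound the size of any determinant that reproduces the signs of halfspaces. Finally, we embed halfspaces in games.

\subsection{From Controllers to Determinants}

The sign of a steady-state determinant is a classical obstruction in integral control \citep{morari}. The next lemma shows how the local controller states can be eliminated from it, however many there are. Put $\kappa_i=k_i+\ell_i$.

\begin{lemma}\label{lem:det}
Let Assumption~\ref{ass:graph} hold, and let a local design with budget $k$ solve $\Theta$. Then there are signs $s_i(\theta_i)\in\{\pm1\}$ and matrices $W_i(\theta_i)$, with $\kappa_i$ rows and $\sum_j\kappa_j$ columns, such that
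\begin{equation}\label{eq:signs}
\sgn\det G(\theta)=\prod_{i=1}^Ns_i(\theta_i)\cdot\sgn\det\col\big(W_1(\theta_1),\dots,W_N(\theta_N)\big)\qquad\forall\,\theta\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Take $w=0$ and $\xi_i=\col(x_i,\psi_i)$. Agent $i$ obeys
\[
\dot\xi_i=\mathcal A_i\xi_i+\mathcal B_i\hat z^i+\beta_i,\qquad z_i=\mathcal C_i\xi_i,
\]
where the matrices depend only on $\theta_i$ and $\beta_i$ depends only on $(\theta_i,c_i)$. Let $\mathcal A=\blkdiag(\mathcal A_i)$, $\mathcal B=\col(\mathcal B_i)$ and $\mathcal C=\blkdiag(\mathcal C_i)$. The closed-loop equilibrium satisfies
\[
M\begin{bmatrix}\xi\\ z\end{bmatrix}=\begin{bmatrix}\beta\\0\end{bmatrix},\qquad
M=\begin{bmatrix}-\mathcal A&-\mathcal B\\-\mathcal C&I\end{bmatrix}.
\]
Let $A_{\mathrm{cl}}$ be the closed-loop state matrix. Eliminating the protocol states by a Schur complement gives
\[
\det(-A_{\mathrm{cl}})=\det(-A_0)\det(-\mathcal A-\mathcal B\mathcal C)=\det(-A_0)\det M .
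\]
Both $A_{\mathrm{cl}}$ and $A_0$ are real and Hurwitz, so $\det M>0$.

Write $\tilde y_i=\col(y_i^a,y_i^b)$. After substituting $y^c=h^c$, \eqref{eq:NE} reads $\tilde G\tilde y=b$. Up to a simultaneous permutation of rows and columns, $\tilde G$ is block triangular with diagonal blocks $G$ and $I$, so $\det\tilde G=\det G$. The vector $b_i$ depends only on $(\theta_i,c_i)$. Up to a term independent of $c_i$, it equals $\col(R_i^\dagger h_i^a-\mathcal P_iF_i^a,\,h_i^b)$, where $F_i^a$ is the leading part of $F_i$. Hence $b_i$ ranges over all of $\R^{\nu_i+g_i}$ as $c_i$ varies.

For each $\theta_i$, choose one offset giving $b_i=0$ and one giving each unit vector. Let the columns of $O_i(\theta_i)$ be the resulting increments of $\beta_i$, and put $O=\col(\blkdiag(O_i),0)$. Since the equilibrium output is the NE for all offsets, the rows of $M^{-1}O$ indexed by $\tilde y$ form $\tilde G^{-1}$. Let $M'$ be obtained from $M$ by replacing the columns indexed by $\tilde y$ with $O$. All other columns of $M^{-1}M'$ are those of the identity, and therefore
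\begin{equation}\label{eq:cramer}
\det M'=\det M/\det G .
\end{equation}

The columns of $M'$ indexed by $(\xi_i,\tilde y_i)$ vanish outside the rows indexed by $(\xi_i,z_i)$. In those rows they form a matrix $Y_i(\theta_i)$, which has full column rank by \eqref{eq:cramer} and has $\kappa_i$ more rows than columns. Choose an invertible $T_i(\theta_i)$ with $T_iY_i=\col(I,0)$, and apply it to the rows indexed by $(\xi_i,z_i)$.

After this is done for every $i$, the columns indexed by $(\xi,\tilde y)$ are those of the identity. The determinant then equals the principal minor indexed by $(y^c,\mu)$. The $i$th block row $W_i$ of that submatrix depends only on $\theta_i$. With $s_i=\sgn\det T_i$, \eqref{eq:signs} follows from \eqref{eq:cramer} and $\det M>0$.
\end{proof}

\subsection{Sign Patterns of Determinants}

Fix an integer $\rho\ge0$. For $\sigma=(\sigma_0,\bar\sigma)$ and $\tau=(\tau_0,\bar\tau)$ in $\R\times\R^\rho$, let
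\[
\phi(\sigma,\tau)=\sigma_0-\tau_0-\bar\sigma^\top\bar\tau .
\]
Its sign tells on which side of the hyperplane indexed by $\tau$ the point $\sigma\in\R^{\rho+1}$ lies. In this subsection, $\lesssim$ hides constants that depend only on the dimensions.

We use two published results. The \emph{cells} of a nonzero polynomial are the connected components of the complement of its zero set.

\begin{lemma}[{\citealp[Theorem~0.3]{guth}}]\label{lem:guth}
Given a finite set of $r$-dimensional affine subspaces of $\R^d$ and $L\ge1$, there is a nonzero polynomial of degree at most $L$ each of whose cells meets a fraction $\lesssim L^{r-d}$ of the subspaces.
\end{lemma}

We also recall the Milnor--Thom bound, quoted in the same paper: a polynomial of degree at most $L$ on $\R^d$ has $\lesssim L^d$ cells.

\begin{lemma}[\citealp{oberlin}]\label{lem:radon}
For $n\ge2$, the Radon transform, which integrates a function over affine hyperplanes, is bounded from $L^{(n+1)/n}(\R^n)$ to $L^{n+1}(S^{n-1}\times\R)$.
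\end{lemma}

Let $\mathcal X=[0,\rho+1]\times[0,1]^\rho$ and $\mathcal Y=[0,1]^{\rho+1}$. Draw $\tau\in\mathcal Y$ and $\bar\sigma\in[0,1]^\rho$ independently and uniformly, and set $\sigma_0=\tau_0+\bar\sigma^\top\bar\tau$. Then $\sigma\in\mathcal X$ and $\phi(\sigma,\tau)=0$, and both $\sigma$ and $\tau$ have densities at most one. For $\rho\ge1$ and Borel sets $X\subseteq\mathcal X$, $Y\subseteq\mathcal Y$, we have
\begin{equation}\label{eq:radon}
\mathbb P(\sigma\in X,\ \tau\in Y)\lesssim(|X||Y|)^{(\rho+1)/(\rho+2)} .
\end{equation}
Indeed, $\mathbb P(\sigma\in X\mid\tau)$ is at most the Radon transform of $\mathbf 1_X$ at the hyperplane indexed by $\tau$. On the compact set $\mathcal Y$, the measure $d\tau$ is comparable to the standard measure on hyperplanes. Thus \eqref{eq:radon} follows from Lemma~\ref{lem:radon} with $n=\rho+1$ and H\"older's inequality.

\begin{theorem}\label{thm:sign}
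For every $\rho\ge0$ there are finite sets $\mathcal S,\mathcal T\subset\R^{\rho+1}$, with $\phi\ne0$ on $\mathcal S\times\mathcal T$, that have the following property. Let $U(\sigma)\in\R^{\kappa_1\times\kappa}$ and $V(\tau)\in\R^{\kappa_2\times\kappa}$, where $\kappa=\kappa_1+\kappa_2$, and let $s_1(\sigma),s_2(\tau)\in\{\pm1\}$. If
\begin{equation}\label{eq:rep}
\sgn\phi(\sigma,\tau)=s_1(\sigma)s_2(\tau)\sgn\det\begin{bmatrix}U(\sigma)\\V(\tau)\end{bmatrix}\qquad\forall\,(\sigma,\tau)\in\mathcal S\times\mathcal T,
\end{equation}
then $\kappa\ge\rho+2$.
\end{theorem}

The idea is that the determinant changes sign only when the row spaces of $U$ and $V$ meet. The meeting point lies in a projective space of dimension $\kappa-1$. If this dimension is at most $\rho$, partitioning that space covers most of $\{\phi=0\}$ by product sets that are too small for \eqref{eq:radon}.

\begin{proof}
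Partition $\mathcal X$ and $\mathcal Y$ into cubes of side $1/m$. Choose one point in each cube, generically, to obtain sets $\mathcal S$ and $\mathcal T$ on whose product $\phi\ne0$. There are finitely many pairs $(\kappa_1,\kappa_2)$ with $\kappa\le\rho+1$. It suffices to show that each of them is impossible for all large $m$.

Suppose that \eqref{eq:rep} holds, and extend $U,V,s_1,s_2$ to be constant on each cube. Moving both arguments within their cubes changes $\phi$ by at most $\omega=(2\rho+2)/m$. Therefore
\begin{equation}\label{eq:margin}
\text{the identity in \eqref{eq:rep} holds on $\mathcal X\times\mathcal Y$ wherever $|\phi|>\omega$.}
\end{equation}
If $\kappa_1=0$ or $\kappa_2=0$, its right side is a function of $\sigma$ times a function of $\tau$. But the points with $\bar\sigma=\bar\tau=0$, $\sigma_0\in\{0.4,0.8\}$ and $\tau_0\in\{0.2,0.6\}$ give three positive signs and one negative sign. This is a contradiction once $\omega<0.2$. We may thus assume $\kappa_1,\kappa_2\ge1$ and absorb $s_1,s_2$ into a row of $U$ and a row of $V$. Put $d=\kappa-1$, so that $1\le d\le\rho$.

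\emph{Step 1: Partitioning.} Condition \eqref{eq:rep} is a finite system of strict inequalities. After a small perturbation, we may assume that all entries of all the matrices $U(\sigma)$, $\sigma\in\mathcal S$, and $V(\tau)$, $\tau\in\mathcal T$, are algebraically independent over $\mathbb Q$. For a matrix $U$ with $\kappa$ columns, define
\[
\mathcal L(U)=\{v\in\R^d:\ (v^\top,1)\text{ lies in the row space of }U\}.
\]
The sets $\mathcal L(U(\sigma))$, $\sigma\in\mathcal S$, are distinct affine subspaces of dimension $\kappa_1-1$. Likewise, the sets $\mathcal L(V(\tau))$ are distinct and have dimension $\kappa_2-1$.

Fix an integer $L\geq1$. Apply Lemma~\ref{lem:guth} to each family, and let $P$ be the product of the two polynomials. It has $\lesssim L^d$ cells. For a cell $\Omega$ of $P$, put
\[
X_\Omega=\{\sigma\in\mathcal X:\mathcal L(U(\sigma))\cap\Omega\ne\emptyset\},\qquad
Y_\Omega=\{\tau\in\mathcal Y:\mathcal L(V(\tau))\cap\Omega\ne\emptyset\}.
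\]
Since $\Omega$ lies in one cell of each factor,
\begin{equation}\label{eq:small}
|X_\Omega||Y_\Omega|\lesssim L^{\kappa_1-1-d}L^{\kappa_2-1-d}=L^{-(d+1)} .
\end{equation}

\emph{Step 2: Boundedly many classes.} Let $\mathbb F\subset\R$ be the real closure of the field generated by the coefficients of $P$. Its transcendence degree over $\mathbb Q$ is at most $n_0=\binom{2L+d}{d}$. By cylindrical algebraic decomposition and quantifier elimination \citep{basu}, each set
$\{U\in\R^{\kappa_1\times\kappa}:\mathcal L(U)\cap\Omega\ne\emptyset\}$
is described by sign conditions on polynomials over $\mathbb F$. Their number and degrees are bounded in terms of $L$ and $\rho$.

Let $P_1(U)$ be the product of $\det(UU^\top)$ and all the nonzero polynomials that occur, for all $\Omega$. Call the cells of $P_1$ \emph{classes}. Each class is open and connected and consists of matrices of full row rank. The collection of cells of $P$ met by $\mathcal L(U)$ is constant on each class. The number of classes is at most some $n_1=n_1(L,\rho)$, which does not depend on $m$. Define $P_2$ and the classes of matrices $V$ in the same way.

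At most $n_0$ points $\sigma\in\mathcal S$ satisfy $P_1(U(\sigma))=0$. To see this, suppose that $n$ points do, and adjoin the entries of their matrices to $\mathbb F$. The resulting field has transcendence degree at most $n_0+n(\kappa_1\kappa-1)$. By algebraic independence, this degree is at least $n\kappa_1\kappa$, so $n\le n_0$. The same bound holds for $P_2$.

\emph{Step 3: Most points are good.} Call $\tau\in\mathcal Y$ \emph{good} if $V(\tau)$ lies in a class. Call $\sigma\in\mathcal X$ \emph{good} if $U(\sigma)$ lies in a class that also contains $U(\sigma_0^-,\bar\sigma)$ and $U(\sigma_0^+,\bar\sigma)$ for some $\sigma_0^-<\sigma_0-\omega$ and $\sigma_0^+>\sigma_0+\omega$.

Fix $\bar\sigma$ and a class, and consider the set of $\sigma_0$ for which $U(\sigma)$ lies in that class. Only its points within $\omega$ of its infimum or supremum fail to be good. For the random pair in \eqref{eq:radon}, it follows that
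\begin{equation}\label{eq:bad}
\mathbb P(\sigma\text{ or }\tau\text{ is not good})\le2n_0m^{-(\rho+1)}+2n_1\omega .
\end{equation}

\emph{Step 4: Good incident pairs share a cell.} Let $\sigma$ and $\tau$ be good, with $\phi(\sigma,\tau)=0$. By \eqref{eq:margin}, the function $U\mapsto\det\col(U,V(\tau))$ takes opposite signs at $U(\sigma_0^\pm,\bar\sigma)$. It therefore vanishes at some $U_0$ in the class of $U(\sigma)$. Since $U_0$ and $V(\tau)$ have full row rank, their row spaces share a nonzero row vector $u$.

For $T$ near the identity, $U_0T$ and $V(\tau)T$ remain in their classes, while $uT$ covers a neighborhood of $u$. We can thus choose $T$ so that $uT$ is a nonzero multiple of $(v^\top,1)$ with $P(v)\ne0$. The cell $\Omega$ containing $v$ meets both $\mathcal L(U_0T)$ and $\mathcal L(V(\tau)T)$. By Step~2, $\sigma\in X_\Omega$ and $\tau\in Y_\Omega$.

\emph{Step 5: Conclusion.} By Step~4, \eqref{eq:radon} and \eqref{eq:small},
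\[
\mathbb P(\sigma\text{ and }\tau\text{ are good})\le\sum_\Omega\mathbb P(\sigma\in X_\Omega,\ \tau\in Y_\Omega)
\lesssim L^{\,d-\frac{(d+1)(\rho+1)}{\rho+2}}=L^{\frac{d-\rho-1}{\rho+2}}\le L^{-\frac1{\rho+2}} .
\]
Choose $L$, depending only on $\rho$, so that this probability is below $1/2$. For all large $m$, the right side of \eqref{eq:bad} is also below $1/2$. This is a contradiction.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
For any two agents $i\ne j$ there is a finite set $\Theta$ of regular profiles with the following property. For any plants \eqref{eq:plant} and any graph satisfying Assumption~\ref{ass:graph}, every local design that solves $\Theta$ has
\[
k_i+k_j\ge k_i^*+k_j^* .
\]
\end{theorem}

\begin{proof}
Relabel the two agents as $1$ and $2$. Take $\rho=\nu_1+\nu_2-2$ and the sets $\mathcal S,\mathcal T$ of Theorem~\ref{thm:sign}. Split $\bar\sigma=\col(\bar\sigma_1,\bar\sigma_2)$ and $\bar\tau=\col(\bar\tau_1,\bar\tau_2)$ into parts of dimensions $\nu_1-1$ and $\nu_2-1$. For $\epsilon>0$, define
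\begin{align*}
v_1&=\col(1,\epsilon\bar\sigma_1),&\tilde v_1&=\col(1-\epsilon^2\sigma_0,\ \epsilon\bar\sigma_2),\\
v_2&=\col(1,\epsilon\bar\tau_2),&\tilde v_2&=\col(1+\epsilon^2\tau_0,\ \epsilon\bar\tau_1).
\end{align*}
Let $\bar Q_{ll}=I$ for all $l$. Let $\bar Q_{12}^a=v_1\tilde v_1^\top$ and $\bar Q_{21}^a=v_2\tilde v_2^\top$, and set all other coupling entries to zero. For $l=1,2$, choose $R_l$ of full row rank, as a function of $v_l$, with $R_lv_l=0$. This is possible because $f_l<\nu_l$. Fix the other $R_l$ arbitrarily. Then $\theta_1$ depends only on $\sigma$, $\theta_2$ depends only on $\tau$, and the remaining types are constant.

Since $\mathcal P_lv_l=v_l$, \eqref{eq:G} gives $G_{ll}=I$, $G_{12}=v_1\tilde v_1^\top$ and $G_{21}=v_2\tilde v_2^\top$. Therefore
\begin{equation}\label{eq:embed}
\det G=1-(\tilde v_1^\top v_2)(\tilde v_2^\top v_1)=\epsilon^2\phi(\sigma,\tau)+O(\epsilon^4).
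\end{equation}
Fix $\epsilon$ so small that $\sgn\det G=\sgn\phi$ on the finite set $\mathcal S\times\mathcal T$, and let $\Theta$ be the resulting set of regular profiles.

If a local design solves $\Theta$, then \eqref{eq:signs} holds. The matrix $W_0=\col(W_3,\dots,W_N)$ is constant and has full row rank. Choose a fixed invertible $T$ with $W_0T=[0\ \ I]$, taking $T=I$ if $N=2$. Let $U(\sigma)$ and $V(\tau)$ be the first $\kappa_1+\kappa_2$ columns of $W_1T$ and $W_2T$. Then
\[
\det\col(W_1,W_2,W_0)\,\det T=\det\col(U,V),
\]
so \eqref{eq:rep} holds after the constant signs are absorbed into $s_1$. Theorem~\ref{thm:sign} gives $\kappa_1+\kappa_2\ge\nu_1+\nu_2$, which is the claim.
\end{proof}

The two bounds together solve Problem~\ref{prob} in the following cases, which include every network of agents with identical dimensions.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{ass:graph} and \ref{ass:reg} hold. If $k_i^*\le0$ for all $i$, then no auxiliary signal is needed. If $k_i^*\ge0$ for all $i$, then the least total of a sufficient budget is
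\[
\sum_{i=1}^N(p_i-g_i-2\ell_i),
\]
and for $N\ge3$ the only sufficient budget with this total is $k=k^*$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds. Summing the inequalities of Theorem~\ref{thm:lower} over all pairs gives $\sum_ik_i\ge\sum_ik_i^*$. If equality holds, then $(k_i-k_i^*)+(k_j-k_j^*)=0$ for every pair. For $N\ge3$, this forces $k=k^*$.
\end{proof}

\begin{remark}
The number $f_i$ of private constraints does not appear in the bound. Agents confined to private lines need as many signals as unconstrained agents. In the proof, $v_1$ and $v_2$ tend to fixed vectors as $\epsilon\to0$, so an arbitrarily small uncertainty about these lines has the full effect. Equation \eqref{eq:embed} with $N=2$ also shows that Theorem~\ref{thm:sign} is sharp for every split with $\kappa_1,\kappa_2\ge1$.
\end{remark}

\begin{remark}
The budget counts signals that are originated. The protocol \eqref{eq:prot} relays all of them, so each message has dimension $\sum_i(p_i+k_i)$. The lower bound is a worst-case statement about the class in Definition~\ref{def:design}, and its hard games may be ill-conditioned. It does not cover nonlinear or time-varying controllers, or gains that depend on the offsets. In Theorem~\ref{thm:upper}, the filter depends on $\Theta$, and $\varepsilon^*$ depends also on the plants and the network. No bound on the convergence rate is claimed, and the constraints are met asymptotically.
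\end{remark}

\section{Illustrative Examples}

\subsection{Four Scalar Games}

Let $N=2$ and $p_1=p_2=1$, with no constraints, and consider
\[
G=\begin{bmatrix}1&\bar Q_{12}\\ \bar Q_{21}&1\end{bmatrix},\qquad \bar Q_{12},\bar Q_{21}\in\{0,2\}.
\]
The four determinants are $1,1,1,-3$. Their signs do not factor into a function of $\bar Q_{12}$ times a function of $\bar Q_{21}$. By Lemma~\ref{lem:det}, no local design solves all four games unless both agents have an auxiliary signal.

With one signal each, take $H=G$, $q=1$, $\alpha_1=1$ and $\gamma=\jj$. The eigenvalues $\lambda\in\{-1,1,3\}$ are real and nonzero. The function $s+s/(1+s)+\jj\lambda$ is nonzero at $s=0$ and has positive real part elsewhere on $\operatorname{Re}s\ge0$. The filter is therefore stable, and the proof of Theorem~\ref{thm:upper} applies.

Now give each agent a second regulated output that enters no other cost and is publicly constrained to be zero. The four games are strategically unchanged, but $k_i^*=0$. They can now be solved with no auxiliary signal.

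\subsection{UAV Networks}

The first case study of \citet{wang} has six unmanned aerial vehicles (UAVs), each with $p_i=3$ and one altitude constraint. Keep these dimensions, but let the costs range over arbitrary compact sets of regular games. Corollary~\ref{cor:exact} gives the following optimal budgets.

\begin{center}
\begin{tabular}{lccc}
\hline
Constraint on each vehicle & $(f_i,g_i,\ell_i)$ & Per agent & Total\\
\hline
None & $(0,0,0)$ & 3 & 18\\
A private plane & $(1,0,0)$ & 3 & 18\\
A private altitude & $(0,1,0)$ & 2 & 12\\
A public altitude & $(0,0,1)$ & 1 & 6\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

For linear agents with local regulators on a connected undirected graph, locally designed LTI controllers can reach the NE throughout any compact family of regular equality-constrained quadratic games. They need $\sum_i(p_i-g_i-2\ell_i)$ auxiliary signals in the worst case, whenever the summands are nonnegative. A complex filter attains this number, and a bound on sign patterns of determinants shows that no controller order or local synthesis method reduces it. Open questions include the full set of sufficient budgets, the best convergence rate at the minimal budget, and constraints that couple different agents.

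\begin{thebibliography}{99}

\bibitem[Alon et~al.(1985)]{alon}
N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{Proc. FOCS}, 1985.

\bibitem[Anderson et~al.(2016)]{anderson}
B.~D.~O. Anderson, S.~Mou, A.~S. Morse, and U.~Helmke. Decentralized gradient algorithm for solution of a linear equation. \emph{Numer. Algebra Control Optim.}, 2016. arXiv:1509.04538.

\bibitem[Basu et~al.(2006)]{basu}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem[Davison(1976)]{davison}
E.~J. Davison. Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem. \emph{IEEE Trans. Autom. Control}, 21, 1976.

\bibitem[Gadjov and Pavel(2021)]{gadjov}
D.~Gadjov and L.~Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.

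\bibitem[Guo and De~Persis(2019)]{guo}
M.~Guo and C.~De~Persis. Network games with dynamic players: Stabilization and output convergence to Nash equilibrium. arXiv:1912.00383, 2019.

\bibitem[Guth(2015)]{guth}
L.~Guth. Polynomial partitioning for a set of varieties. \emph{Math. Proc. Cambridge Philos. Soc.}, 159, 2015. arXiv:1410.8871.

\bibitem[Hart and Mas-Colell(2003)]{hart}
S.~Hart and A.~Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{Amer. Econ. Rev.}, 93, 2003.

\bibitem[Huang(2004)]{huang}
J.~Huang. \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.

\bibitem[Jordan(1987)]{jordan}
J.~S. Jordan. The informational requirements of local stability in decentralized allocation mechanisms. In \emph{Information, Incentives, and Economic Mechanisms}. University of Minnesota Press, 1987.

\bibitem[Kokotovi\'c et~al.(1986)]{kokotovic}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

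\bibitem[Lorraine et~al.(2022)]{lorraine}
J.~Lorraine, D.~Acuna, P.~Vicol, and D.~Duvenaud. Complex momentum for optimization in games. In \emph{Proc. AISTATS}, 2022.

\bibitem[Mignon and Ressayre(2004)]{mignon}
T.~Mignon and N.~Ressayre. A quadratic bound for the determinant and permanent problem. \emph{Int. Math. Res. Not.}, 2004.

\bibitem[Morari(1985)]{morari}
M.~Morari. Robust stability of systems with integral control. \emph{IEEE Trans. Autom. Control}, 30, 1985.

\bibitem[Mou et~al.(2015)]{mou}
S.~Mou, J.~Liu, and A.~S. Morse. A distributed algorithm for solving a linear algebraic equation. \emph{IEEE Trans. Autom. Control}, 60, 2015.

\bibitem[Mount and Reiter(1983)]{mount}
K.~R. Mount and S.~Reiter. On the existence of a locally stable dynamic process with a statically minimal message space. Discussion Paper 550, Northwestern University, 1983.

\bibitem[Oberlin and Stein(1982)]{oberlin}
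D.~M. Oberlin and E.~M. Stein. Mapping properties of the Radon transform. \emph{Indiana Univ. Math. J.}, 31, 1982.

\bibitem[Tatarenko and Hacker(2025)]{tatarenko}
T.~Tatarenko and L.~W. Hacker. Learning generalized Nash equilibria in non-monotone games with quadratic costs. arXiv:2512.18330, 2025.

\bibitem[Toonsi and Shamma(2025)]{toonsi}
S.~A. Toonsi and J.~S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.

\bibitem[Wang et~al.(2026)]{wang}
L.~Wang, Y.~Li, W.~Liu, Y.~Wei, G.~Wang, and L.~Xie. Robust data-driven Nash equilibrium seeking under partial-decision information. arXiv:2606.23011, 2026.

\bibitem[Williams(1985)]{williams}
S.~R. Williams. Necessary and sufficient conditions for the existence of a locally stable message process. \emph{J. Econ. Theory}, 1985.

\bibitem[Ye and Hu(2016)]{ye}
M.~Ye and G.~Hu. Distributed Nash equilibrium seeking by a consensus based approach. arXiv:1602.00771, 2016.

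\end{thebibliography}
\end{document}
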